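\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\dG}{\mathbb{G}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\toP}{\stackrel{Pr}{\longrightarrow}}

\begin{document}

\title[A short proof for multilinear copula processes]{A short proof of the
limit theorem behind tests of independence and randomness for arbitrary data}
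\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof that the M\"obius transforms of the
empirical multilinear copula process converge to independent Gaussian
processes under independence or randomness, with no condition on the margins.
One argument covers both random vectors and time series. It rests on the fact
that estimating a margin amounts to a small change of argument, exactly so for
all observations but at most one. We then recover the limits of copula-based
covariances for all square integrable scores, as well as the limits under
contiguous alternatives. Only textbook limit theorems are quoted.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Data with ties are common, and the empirical multilinear copula makes it
possible to build rank tests for them without breaking the ties at random. Two
problems are of interest, for a fixed $d\ge2$: (i) the non-serial case, in
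which $\bX_i=(X_{i1},\ldots,X_{id})$, $i\in\{1,\ldots,n\}$, are iid with
margins $F_1,\ldots,F_d$, and the null hypothesis of independence says that
their components are independent; (ii) the serial case, in which
$Y_1,\ldots,Y_n$ have a common margin $F$, and the null hypothesis of
randomness says that they are iid. The tests of \citet{NR2023} for these two
problems are derived from their Theorem 1, which states that the M\"obius
transforms of the multilinear copula process are asymptotically Gaussian and
independent. That theorem is due to \citet{GNRM2019} in the non-serial case
and to \citet{Nasri2022} in the serial case.

For continuous margins, the result goes back to \citet{Deheuvels1981} and
\citet{GR2004}; see also \citet{GKR2001}. With ties, the existing route passes
through the general theory of the multilinear copula process. For count data,
\citet[Propositions 4.1--4.5]{GNR2014} treat known margins with an
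interpolation operator, make two successive approximations to account for the
estimated margins, and then linearise using the partial derivatives of the
copula. This theory was extended to arbitrary margins by \citet{GNR2017}, and
it underlies the tests of \citet{GNRM2019}. The serial process was then the
object of a separate study \citep{Nasri2022}. For the last three articles, our
account relies on published summaries, mainly that of \citet{NR2023}.

Our aim is to prove the theorem directly, in both cases at once. We show that
the empirical margin at level $u$ can be replaced by the true margin at an
explicit level $\tau_n(u)=u+O_P(n^{-1/2})$. Each summand of a M\"obius
transform is a product of at least two independent centred factors, so this
shift changes its mean by only $O_P(n^{-1})$. Nothing is left to linearise,
and neither the interpolation operator nor the limit of the copula process
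itself is needed.

Several ingredients are borrowed. For continuous margins, changing the
argument by an empirical quantile function is classical
\citep{Stute1984,Segers2012}, and for count data $\tau_n$ is the map
$F^\maltese\circ F_n^{\maltese-1}$ appearing in \citet[Section 4]{GNR2014}.
Splitting a process indexed by estimated functions into a centred part and a
drift is the method of \citet{vdVW2007}, and the covariance computation is the
one used in the continuous case. What we add is the pathwise identity of
Proposition \ref{prop:change}, valid for every margin, and its direct use
inside the product. For the consequences of the theorem, we follow the idea of
\citet{Hajek1961} of approximating scores in $L^2$, used for serial ranks by
\citet{HIP1985}, and we apply Le Cam's third lemma as in \citet{GQR2007}.

Section \ref{sec:processes} contains the theorem and its whole proof. Next, in
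Section \ref{sec:stats}, we deduce the limits of the test statistics of
\citet{NR2023}, and contiguous alternatives are treated in Section
\ref{sec:contiguity}. The textbook results (T1)--(T6) that we use are stated
in Appendix \ref{app:aux}. Finally, two lemmas needed only in Sections
\ref{sec:stats}--\ref{sec:contiguity} are proven in Appendix \ref{app:proofs}.

\section{Multilinear copula processes and their limits}\label{sec:processes}

In the non-serial case, let $\cA$ be the class of all sets
$A\subset\{1,\ldots,d\}$ with $|A|\ge2$. In the serial case, keep only those
containing $1$, and set $F_j=F$ and $X_{ij}=Y_{i+1-j}$, time being counted
modulo $n$. Under either null hypothesis, each column $X_{1j},\ldots,X_{nj}$
is then an iid sample from $F_j$, whose empirical cdf is denoted by $F_{nj}$.
Also, the rows $\bX_d,\ldots,\bX_n$ are the first terms of a stationary
$(d-1)$-dependent sequence with marginal law $H=F_1\otimes\cdots\otimes F_d$.
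By an \emph{observation}, we mean one of the $nd$ variables $X_{ij}$ in the
non-serial case, and one of the $n$ variables $Y_t$ in the serial case.

For a cdf $G$, write $\Delta_G(x)=G(x)-G(x-)$ and
$$
J_G(x,u)=\int_0^1\I\{G(x-)+s\Delta_G(x)\le u\}\,ds,\qquad u\in[0,1].
$$
The empirical multilinear copula is
$\widehat C_n^\maltese(\bu)=n^{-1}\sum_{i=1}^n\prod_{j=1}^d
J_{F_{nj}}(X_{ij},u_j)$, and the M\"obius transforms of
$n^{1/2}\{\widehat C_n^\maltese(\bu)-u_1\cdots u_d\}$ are the processes
\begin{equation}\label{eq:G}
\dG_{A,n}(\bu)=n^{-1/2}\sum_{i=1}^n\prod_{j\in A}
\left\{J_{F_{nj}}(X_{ij},u_j)-u_j\right\},\qquad A\in\cA.
\end{equation}

Let $U$ be uniform on $(0,1)$ and set $X=G^{-1}(U)$. Given $X$, the variable
$U$ is uniform on the possibly degenerate interval $[G(X-),G(X)]$. Hence
\begin{equation}\label{eq:mean}
J_G(X,u)=P(U\le u\mid X),\qquad E\{J_G(X,u)\}=u.
\end{equation}
Let $\Gamma_G(s,t)$ be the covariance of $J_G(X,s)$ and $J_G(X,t)$. For
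$s\le t$, the product $J_G(x,s)\{1-J_G(x,t)\}$ vanishes unless
$G(x-)<s\le t<G(x)$. Taking its expectation, one gets
$$
\Gamma_G(s,t)=s-st-\sum_{x:\,G(x-)<s\le t<G(x)}
\frac{\{s-G(x-)\}\{G(x)-t\}}{\Delta_G(x)},\qquad s\le t.
$$
We can now state Theorem 1 of \citet{NR2023}.

\begin{thm}\label{thm:main}
Let the margins be arbitrary. Under the null hypothesis of independence or of
randomness, the processes $\dG_{A,n}$, $A\in\cA$, converge jointly in law in
$\ell^\infty\left((0,1)^d\right)$ to independent centred Gaussian processes
$\dG_A$, $A\in\cA$, with
$E\{\dG_A(\bu)\dG_A(\bv)\}=\prod_{j\in A}\Gamma_{F_j}(u_j,v_j)$.
\end{thm}

The next result is the key step, since it removes the estimated margins.

\begin{prop}\label{prop:change}
Let $X_1,\ldots,X_n$ be iid with cdf $G$ and empirical cdf $G_n$. For
$u\in(0,1)$, set $x=G_n^{-1}(u)$, and define $\lambda\in(0,1]$ and $\tau_n(u)$
by
$$
u=(1-\lambda)G_n(x-)+\lambda G_n(x),\qquad
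\tau_n(u)=(1-\lambda)G(x-)+\lambda G(x).
$$
Then $|\tau_n(u)-u|\le\sup_y|G_n(y)-G(y)|$. Furthermore, almost surely, for
every $u\in(0,1)$,
\begin{equation}\label{eq:change}
J_{G_n}(X_i,u)=J_G\{X_i,\tau_n(u)\}\quad\text{for all $i$, with at most one
exception.}
\end{equation}
\end{prop}

\begin{proof}
The inequality follows by subtraction. We may assume that $X_i=G^{-1}(U_i)$
with $U_i$ uniform, and we discard the null event on which two of the $X_i$
coincide at a continuity point of $G$.

If $X_i<x$, then $G_n(X_i)\le u$ and $G(X_i)\le\tau_n(u)$, so both sides of
\eqref{eq:change} equal $1$. If $X_i>x$, then $u\le G_n(X_i-)$ and
$\tau_n(u)\le G(x)\le G(X_i-)$, while $G(x)<U_i\le G(X_i)$, so both sides
equal $0$. If $X_i=x$ and $\Delta_G(x)>0$, both sides equal $\lambda$. The
remaining case, $X_i=x$ and $\Delta_G(x)=0$, concerns at most one $i$.
\end{proof}

It is therefore enough to work with the true margins, provided that the level
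may differ from the centring. For $\bu,\bv\in[0,1]^d$, set
$f_{A,\bu,\bv}(\bx)=\prod_{j\in A}\{J_{F_j}(x_j,v_j)-u_j\}$. By
\eqref{eq:mean}, its mean under $H$ is $\prod_{j\in A}(v_j-u_j)$, so the
associated centred process is
$$
\alpha_{A,n}(\bu,\bv)=n^{-1/2}\sum_{i=d}^n
\Bigl\{f_{A,\bu,\bv}(\bX_i)-\prod_{j\in A}(v_j-u_j)\Bigr\}.
$$
Recall that processes $Z_n$ indexed by a cube are asymptotically
equicontinuous if $\sup_{|s-t|\le\delta_n}|Z_n(s)-Z_n(t)|\toP0$ whenever
$\delta_n\to0$. Outer probability is understood where needed.

\begin{lem}\label{lem:equi}
Under either null hypothesis, $\alpha_{A,n}$ is asymptotically equicontinuous
on $[0,1]^{2d}$.
\end{lem}

\begin{proof}
Let $(\bu,\bv)$ range over a subcube of side $\epsilon$, in which
$v_j\in[a_j,a_j+\epsilon]$. As its factors lie in $[-1,1]$,
$f_{A,\bu,\bv}(\bx)$ varies by at most
$$
e(\bx)=\sum_{j=1}^d\left\{J_{F_j}(x_j,a_j+\epsilon)-J_{F_j}(x_j,a_j)
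+\epsilon\right\}.
$$
Each increment of $J_{F_j}$ lies in $[0,1]$ and has mean $\epsilon$, so the
norm of $e$ in $L^2(H)$ is at most $2d\epsilon^{1/2}$. Thus
$(\bu,\bv)\mapsto f_{A,\bu,\bv}$ is uniformly continuous into $L^2(H)$, and
for each $k\ge1$ these functions are covered by $k^{2d}$ brackets $[f-e,f+e]$
of size at most $4dk^{-1/2}$. Now split the sum defining $\alpha_{A,n}$
according to the value of $i$ modulo $d$. Each of the $d$ parts involves iid
rows, so the bracketing theorem (T1) applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:change} to each column, and write
$\btau_n(\bu)=(\tau_{n1}(u_1),\ldots,\tau_{nd}(u_d))$. All but at most $d$ of
the summands in \eqref{eq:G} equal $f_{A,\bu,\btau_n(\bu)}(\bX_i)$, and all
these quantities lie in $[-1,1]$. As a result, almost surely and uniformly in
$\bu$,
$$
\dG_{A,n}(\bu)=\alpha_{A,n}\{\bu,\btau_n(\bu)\}
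+\frac{n-d+1}{n^{1/2}}\prod_{j\in A}\{\tau_{nj}(u_j)-u_j\}+O(n^{-1/2}).
$$
By the Dvoretzky--Kiefer--Wolfowitz inequality,
$\sup_u|\tau_{nj}(u)-u|\le\sup_y|F_{nj}(y)-F_j(y)|=O_P(n^{-1/2})$. Since
$|A|\ge2$, the second term is uniformly $O_P(n^{-1/2})$. By Lemma
\ref{lem:equi} with $\delta_n=n^{-1/4}$, we may replace $\btau_n(\bu)$ by
$\bu$ in the first term. Hence, with $\xi_{i,A}(\bu)=f_{A,\bu,\bu}(\bX_i)$,
\begin{equation}\label{eq:rep}
\sup_{\bu}\left|\dG_{A,n}(\bu)-\dZ_{A,n}(\bu)\right|\toP0,\qquad
\dZ_{A,n}(\bu)=\alpha_{A,n}(\bu,\bu)=n^{-1/2}\sum_{i=d}^n\xi_{i,A}(\bu).
\end{equation}

Next, $\xi_{i,A}(\bu)$ is a product of centred functions of $|A|$ distinct
observations, and all observations are independent. So
$E\{\xi_{i,A}(\bu)\xi_{k,B}(\bv)\}=0$ unless the two products use the same
observations. This forces $(i,A)=(k,B)$: it is clear in the non-serial case,
and in the serial case the latest observations used are $Y_i$ and $Y_k$,
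because $A$ and $B$ contain $1$. Therefore
$$
E\{\xi_{i,A}(\bu)\xi_{k,B}(\bv)\}
=\I(i=k,\,A=B)\prod_{j\in A}\Gamma_{F_j}(u_j,v_j).
$$
By the central limit theorem (T2), the joint finite-dimensional distributions
of the $\dZ_{A,n}$ converge to those of the $\dG_A$. The $\dZ_{A,n}$ are
asymptotically equicontinuous by Lemma \ref{lem:equi}, so (T3) and
\eqref{eq:rep} complete the proof.
\end{proof}

\begin{remark}
The limit of the copula process now comes as a consequence. Indeed, expanding
the product gives
$n^{1/2}\{\widehat C_n^\maltese(\bu)-u_1\cdots u_d\}
=\sum_{|A|\ge2}\dG_{A,n}(\bu)\prod_{j\notin A}u_j$, the terms with $|A|=1$
being zero by \eqref{eq:mean} with $G=F_{nj}$. In the serial case, a circular
shift reduces every set $A$ to one containing $1$.
\end{remark}

\section{Test statistics with square integrable scores}\label{sec:stats}

Let $L_0^2$ be the space of square integrable functions on $(0,1)$ with
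integral $0$, with norm $\|\cdot\|$. For $\phi\in L_0^2$ and a cdf $G$, set
$$
\phi_G(x)=\int_0^1\phi\{G(x-)+s\Delta_G(x)\}\,ds,\qquad
\varsigma_G^2(\phi)=\int\phi_G^2\,dG.
$$
As in \eqref{eq:mean}, $\phi_G(X)=E\{\phi(U)\mid X\}$. So $\varsigma_G$ is a
seminorm, and for every cdf $G$, empirical or not,
\begin{equation}\label{eq:contract}
\int\phi_G\,dG=0,\qquad\varsigma_G(\phi)\le\|\phi\|.
\end{equation}
For $\bphi=(\phi_1,\ldots,\phi_d)\in(L_0^2)^d$ and $A\in\cA$, define
$$
T_{A,n}(\bphi)=n^{-1/2}\sum_{i=1}^n\prod_{j\in A}\phi_{j,F_{nj}}(X_{ij}).
$$

\begin{remark}\label{rem:K}
Let $\bK=(K_1,\ldots,K_d)$ be cdfs with means $\mu_j$ and finite variances,
and take $\phi_j=K_j^{-1}-\mu_j$. Then
$\phi_j(w)=\int_\dR[K_j(y)-\I\{w\le K_j(y)\}]\,dy$, the integral of the
absolute value being at most $|K_j^{-1}(w)|+\int_0^1|K_j^{-1}|$. By Fubini's
theorem,
$$
T_{A,n}(\bphi)=(-1)^{|A|}\int_{\dR^A}\dG_{A,n}\{\bK(\bx)\}\,d\bx,\qquad
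\varsigma_G^2(\phi_j)=\int_{\dR^2}\Gamma_G\{K_j(x),K_j(y)\}\,dx\,dy.
$$
Thus $n^{-1/2}T_{A,n}(\bphi)$ is the copula-based covariance
$\gamma_{\bK,A}(\widehat C_n^\maltese)$ of \citet{NR2023}. The coefficients of
Spearman, van der Waerden and Savage are special cases.
\end{remark}

For unbounded scores, this integral is not a continuous functional on
$\ell^\infty$. The following inequality, proven in Appendix \ref{app:moment},
takes the place of truncation arguments.

\begin{lem}\label{lem:moment}
Under either null hypothesis, if $n\ge4d$, then
$E\{T_{A,n}^2(\bphi)\}\le6d\,4^d\prod_{j\in A}\|\phi_j\|^2$.
\end{lem}

We then obtain Corollaries 1 and 2 of \citet{NR2023}.

\begin{corollary}\label{cor:stats}
Let $\bphi\in(L_0^2)^d$. Under either null hypothesis, the variables
$T_{A,n}(\bphi)$, $A\in\cA$, converge jointly in law to independent centred
Gaussian variables with variances $\prod_{j\in A}\varsigma_{F_j}^2(\phi_j)$.
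Moreover, $\varsigma_{F_{nj}}(\phi_j)\toP\varsigma_{F_j}(\phi_j)$ for each
$j$. If these limits are positive, the variables
$T_{A,n}(\bphi)/\prod_{j\in A}\varsigma_{F_{nj}}(\phi_j)$ converge jointly in
law to independent standard Gaussian variables.
\end{corollary}

\begin{proof}
If $\phi(w)=\I(w\le u)-u$ with $u\in(0,1)$, then $\phi_G=J_G(\cdot,u)-u$. The
span $\cE$ of these functions is the space of centred step functions, which is
dense in $L_0^2$.

Suppose first that $\bphi\in\cE^d$. Then $T_{A,n}(\bphi)$ is a fixed linear
combination of values of $\dG_{A,n}$, so Theorem \ref{thm:main} gives its
limit, the variance following by bilinearity. Next, in the notation of
Proposition \ref{prop:change}, the differences
$J_G\{X_i,\tau_n(u)\}-J_G(X_i,u)$ all have the same sign, and
$\sum_iJ_{G_n}(X_i,u)=nu$. Using \eqref{eq:change} twice, one gets
$$
\frac1n\sum_{i=1}^n\left|J_{G_n}(X_i,u)-J_G(X_i,u)\right|
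\le\frac2n+\Bigl|u-\frac1n\sum_{i=1}^nJ_G(X_i,u)\Bigr|\toP0.
$$
As any $\phi\in\cE$ is bounded, it follows that
$\varsigma_{G_n}^2(\phi)=n^{-1}\sum_i\phi_G^2(X_i)+o_P(1)
\toP\varsigma_G^2(\phi)$.

In general, take $\bphi^{(m)}\in\cE^d$ converging to $\bphi$. Changing one
score at a time, Lemma \ref{lem:moment} and \eqref{eq:contract} yield, as
$m\to\infty$,
\begin{equation}\label{eq:approx}
\sup_{n\ge4d}E\left[\{T_{A,n}(\bphi)-T_{A,n}(\bphi^{(m)})\}^2\right]\to0,
\qquad
\sup_G\bigl|\varsigma_G(\phi_j)-\varsigma_G(\phi_j^{(m)})\bigr|\to0.
\end{equation}
The first two assertions thus extend to $\bphi$ by (T4), and the last one
follows from Slutsky's lemma.
\end{proof}

\section{Limits under contiguous alternatives}\label{sec:contiguity}

In this section, write $X_{ij}=F_j^{-1}(U_{ij})$ and
$\bU_i=(U_{i1},\ldots,U_{id})$, where $U_{ij}=U_{i+1-j}$ in the serial case.
Let $P_n$ be the null law, under which the underlying variables are iid and
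uniform. Expectations are taken under $P_n$. Consider copula densities $c_n$
such that
\begin{equation}\label{eq:qmd}
n^{1/2}\left(c_n^{1/2}-1\right)\to h/2\quad\text{in }L^2\left((0,1)^d\right).
\end{equation}
For a function $p$ on $(0,1)^d$, set
$\bar p(\bu)=\int_0^1p(s,u_2,\ldots,u_d)\,ds$. The alternative $Q_n$ has
density $L_n$ with respect to $P_n$. In the non-serial case,
$L_n=\prod_{i=1}^nc_n(\bU_i)$, and we set $g=h$. In the serial case, the
series is Markov, with
$L_n=\bar c_n(\bU_d)\prod_{i=d}^nc_n(\bU_i)/\bar c_n(\bU_i)$ and $0/0=1$, and
we set $g=h-\bar h$. The next expansion is of a standard type; a proof is
included in Appendix \ref{app:lan}.

\begin{lem}\label{lem:lan}
One has $\int g=0$ and, under $P_n$,
$\log L_n=n^{-1/2}\sum_{i=d}^ng(\bU_i)-\frac12\int g^2+o_P(1)$.
\end{lem}

\begin{thm}\label{thm:contiguous}
Under $Q_n$, the processes $\dG_{A,n}$, $A\in\cA$, converge jointly in law in
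$\ell^\infty\left((0,1)^d\right)$ to $\dG_A+b_A$, where
$b_A(\bu)=E\{h(\bU_d)\xi_{d,A}(\bu)\}$. Furthermore, for $\bphi\in(L_0^2)^d$,
the $T_{A,n}(\bphi)$ converge jointly in law to independent Gaussian variables
with the variances of Corollary \ref{cor:stats} and with means
$E\{h(\bU_d)\prod_{j\in A}\phi_{j,F_j}(X_{dj})\}$.
\end{thm}

\begin{proof}
Under $P_n$, the variables $g(\bU_i)$ and $\xi_{i,A}(\bu)$ attached to
different rows $i\ge d$ are uncorrelated, and
$E\{g(\bU_i)\xi_{i,A}(\bu)\}=b_A(\bu)$. This is clear in the non-serial case.
In the serial case, it holds because both variables have conditional mean $0$
given $U_1,\ldots,U_{i-1}$, which determine $\bar h(\bU_i)$. By Lemma
\ref{lem:lan}, (T2) and (T5), $Q_n$ is contiguous to $P_n$, and under $Q_n$
the finite-dimensional distributions of the $\dZ_{A,n}$ converge to those of
the $\dG_A+b_A$. Contiguity preserves \eqref{eq:rep} and asymptotic
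equicontinuity, so (T3) proves the first assertion.

The second assertion follows by linearity if $\bphi\in\cE^d$. In general,
\eqref{eq:approx} and contiguity show that
$T_{A,n}(\bphi)-T_{A,n}(\bphi^{(m_n)})\to0$ in $Q_n$-probability for every
sequence $m_n\to\infty$. This is equivalent to the approximation condition in
(T4). Finally, the means are multilinear in the scores and bounded in absolute
value by $(\int h^2)^{1/2}\prod_{j\in A}\|\phi_j\|$. They are thus continuous
in $\bphi$, and (T4) applies.
\end{proof}

\begin{remark}
Taking $c_n=c_{\theta_0+n^{-1/2}\delta}$, $h=\delta^\top\dot c$, and the
scores of Remark \ref{rem:K}, one recovers Theorem 2 and Corollary 4 of
\citet{NR2023}. In fact, $b_A$ is the M\"obius transform of
$\delta^\top\dot C^\maltese(\bu)
=E\{h(\bU_d)\prod_{j=1}^dJ_{F_j}(X_{dj},u_j)\}$.
\end{remark}

\section{Conclusion}

Under independence or randomness, the limit of the M\"obius processes follows
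from one pathwise identity and the usual central limit theorems, and ties
enter only through the case analysis in Proposition \ref{prop:change}. The
limits of the test statistics then follow by density. The argument uses the
product form of the null law in an essential way. It does not replace the
results of \citet{GNR2017} for dependent components, nor those of
\citet{NR2023} for fixed alternatives.

\appendix

\section{Auxiliary results}\label{app:aux}

Here we state the classical results used above. None of them involves ranks or
copulas. The Dvoretzky--Kiefer--Wolfowitz inequality
\citep[Section 19.1]{vdV1998} says that
$P\{n^{1/2}\sup_y|G_n(y)-G(y)|>t\}\le2e^{-2t^2}$ for an iid sample from any
cdf $G$.

\begin{itemize}
\item[(T1)] \emph{Bracketing} (\citealp[Theorem 19.5]{vdV1998};
\citealp[Section 2.1.2]{vdVW1996}). Let $V_1,V_2,\ldots$ be iid with law $H$.
Suppose that, for some $r$, a class of measurable functions can be covered by
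$O(\eta^{-r})$ brackets $\{f:f_-\le f\le f_+\}$ of size
$\|f_+-f_-\|_{L^2(H)}\le\eta$, as $\eta\to0$. Then the class is Donsker. In
particular, if $\eta_n\to0$, then
$n^{-1/2}\sum_{i=1}^n\{(f-f')(V_i)-\int(f-f')\,dH\}\toP0$, uniformly over
$f,f'$ in the class with $\|f-f'\|_{L^2(H)}\le\eta_n$.

\item[(T2)] \emph{Central limit theorem}
(\citealp[Theorem 6.4.2]{BD1991}, with the Cram\'er--Wold device). If $(V_i)$
is a stationary $m$-dependent sequence of centred square integrable vectors
and $E(V_iV_k^\top)=0$ for $i\ne k$, then $n^{-1/2}\sum_{i=1}^nV_i$ converges
in law to $N\{0,E(V_1V_1^\top)\}$.

\item[(T3)] \emph{Weak convergence}
\citep[Theorems 1.5.4 and 1.5.7]{vdVW1996}. Finitely many asymptotically
equicontinuous sequences of processes with bounded paths on a bounded cube
converge jointly in law in $\ell^\infty$, to a tight limit, as soon as their
joint finite-dimensional distributions converge.

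\item[(T4)] \emph{Approximation} \citep[Theorem 3.2]{Billingsley1999}. Suppose
that random vectors satisfy $V_{m,n}\to V^{(m)}$ in law as $n\to\infty$,
$V^{(m)}\to V$ in law as $m\to\infty$, and
$\lim_m\limsup_nP(|V_{m,n}-V_n|>\epsilon)=0$ for all $\epsilon>0$. Then
$V_n\to V$ in law.

\item[(T5)] \emph{Le Cam's lemmas} \citep[Examples 6.5 and 6.7]{vdV1998}.
Suppose that under $P_n$, $(V_n,\log dQ_n/dP_n)$ converges in law to a
Gaussian vector $(V,\Lambda)$ with $E(\Lambda)=-\mathrm{var}(\Lambda)/2$. Then
$Q_n$ is contiguous to $P_n$, and under $Q_n$, $V_n$ converges in law to
$V+\mathrm{cov}(V,\Lambda)$.

\item[(T6)] \emph{Likelihood expansion} \citep[Lemma 3.10.11]{vdVW1996}. Let
$V_1,V_2,\ldots$ be iid and uniform on $(0,1)^d$. If $k_n\to\infty$ and
probability densities $p_n$ satisfy $k_n^{1/2}(p_n^{1/2}-1)\to h/2$ in $L^2$,
then $\int h=0$ and
$\sum_{i\le k_n}\log p_n(V_i)
=k_n^{-1/2}\sum_{i\le k_n}h(V_i)-\frac12\int h^2+o_P(1)$.
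\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}

By homogeneity, assume that $\|\phi_j\|=1$ for all $j$. We argue conditionally
on the empirical cdfs. The series, in the serial case, is then a uniformly
random ordering of $n$ fixed values. In the non-serial case, the same is true
of each column, independently of the others. Set
$a_{ij}=\phi_{j,F_{nj}}(X_{ij})$ and $W_i=\prod_{j\in A}a_{ij}$. By
\eqref{eq:contract}, $\sum_ia_{ij}=0$ and $n^{-1}\sum_ia_{ij}^2\le1$.

First, if $R$ is a product of at most $2d$ of the $a_{ij}$ in which no
observation is used more than twice, then
\begin{equation}\label{eq:R}
E|R|\le4^d.
\end{equation}
In fact, $R$ uses $r\le2d\le n/2$ observations. These are drawn without
replacement, so each outcome of the draws has probability at most $(2/n)^r$.
Hence $E|R|$ is at most $2^r$ times its value for draws with replacement. The
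latter is a product of $r$ averages, each involving one or two factors, and
each is at most $1$ by the Cauchy--Schwarz inequality.

In particular, $E|W_iW_k|\le4^d$ for all $i,k$. Next, suppose that $W_i$ and
$W_k$ have no observation in common. Fix $j\in A$ and write $W_iW_k=a_{kj}S$,
where $S$ is the product of the other factors. Then
$$
\sum_{l=1}^nE(a_{lj}S)=0.
$$
For at least $n-2d\ge n/2$ indices $l$, the observation $X_{lj}$ is not used
by $S$, and then $E(a_{lj}S)=E(W_iW_k)$ by exchangeability. There are at most
$2d$ other terms, and \eqref{eq:R} applies to each of them. As a result,
$|E(W_iW_k)|\le4d\,4^d/n$.

Finally, for a given $i$, at most $2d$ of the $W_k$ share an observation with
$W_i$. Therefore
$E\{T_{A,n}^2(\bphi)\}=n^{-1}\sum_{i,k}E(W_iW_k)\le2d\,4^d+4d\,4^d$. \qed

\subsection{Proof of Lemma \ref{lem:lan}}\label{app:lan}

In the non-serial case, this is (T6), since
$n^{-1/2}\sum_{i<d}h(\bU_i)\toP0$. In the serial case, split
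$\{d,\ldots,n\}$ into residue classes modulo $d$. Each class has $k_n\sim n/d$
iid rows, and (T6) applies to it with $d^{-1/2}h$ in place of $h$. Adding the
$d$ expansions, one gets
\begin{equation}\label{eq:lan}
\sum_{i=d}^n\log c_n(\bU_i)
=n^{-1/2}\sum_{i=d}^nh(\bU_i)-\frac12\int h^2+o_P(1).
\end{equation}

Next, $(\bar c_n,\bar h)$ also satisfies \eqref{eq:qmd}. To see this, let $N$
denote the $L^2$ norm in the first variable, so that
$\bar c_n^{1/2}=N(c_n^{1/2})$. By \eqref{eq:qmd} and the triangle inequality,
this function differs from $N(1+n^{-1/2}h/2)$ by $o(n^{-1/2})$ in $L^2$. Now
$n^{1/2}\{N(1+n^{-1/2}h/2)-1\}$ tends to $\bar h/2$ almost everywhere, and it
is dominated by $N(h)/2\in L^2$. So the convergence holds in $L^2$, as
claimed.

It follows that \eqref{eq:lan} holds for $(\bar c_n,\bar h)$, and that
$\bar c_n(\bU_d)\toP1$. To complete the proof, subtract the two expansions and
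note that $\int h^2-\int\bar h^2=\int(h-\bar h)^2$. \qed

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Billingsley1999}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed.
Wiley, New York.

\bibitem[Brockwell and Davis(1991)]{BD1991}
Brockwell, P.~J. and Davis, R.~A. (1991). \emph{Time Series: Theory and
Methods}, 2nd ed. Springer, New York.

\bibitem[Deheuvels(1981)]{Deheuvels1981}
Deheuvels, P. (1981). An asymptotic decomposition for multivariate
distribution-free tests of independence. \emph{J. Multivariate Anal.},
11:102--113.

\bibitem[Genest et~al.(2014)]{GNR2014}
Genest, C., Ne\v{s}lehov\'a, J.~G., and R\'emillard, B. (2014). On the
empirical multilinear copula process for count data. \emph{Bernoulli},
20:1344--1371.

\bibitem[Genest et~al.(2017)]{GNR2017}
Genest, C., Ne\v{s}lehov\'a, J.~G., and R\'emillard, B. (2017). Asymptotic
behavior of the empirical multilinear copula process under broad conditions.
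\emph{J. Multivariate Anal.}, 159:82--110.

\bibitem[Genest et~al.(2019)]{GNRM2019}
Genest, C., Ne\v{s}lehov\'a, J.~G., R\'emillard, B., and Murphy, O.~A. (2019).
Testing for independence in arbitrary distributions. \emph{Biometrika},
106:47--68.

\bibitem[Genest et~al.(2007)]{GQR2007}
Genest, C., Quessy, J.-F., and R\'emillard, B. (2007). Asymptotic local
efficiency of Cram\'er--von Mises tests for multivariate independence.
\emph{Ann. Statist.}, 35:166--191.

\bibitem[Genest and R\'emillard(2004)]{GR2004}
Genest, C. and R\'emillard, B. (2004). Tests of independence and randomness
based on the empirical copula process. \emph{Test}, 13:335--369.

\bibitem[Ghoudi et~al.(2001)]{GKR2001}
Ghoudi, K., Kulperger, R.~J., and R\'emillard, B. (2001). A nonparametric test
of serial independence for time series and residuals. \emph{J. Multivariate
Anal.}, 79:191--218.

\bibitem[H\'ajek(1961)]{Hajek1961}
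H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Ann. Math. Statist.}, 32:506--523.

\bibitem[Hallin et~al.(1985)]{HIP1985}
Hallin, M., Ingenbleek, J.-F., and Puri, M.~L. (1985). Linear serial rank
tests for randomness against ARMA alternatives. \emph{Ann. Statist.},
13:1156--1181.

\bibitem[Nasri(2022)]{Nasri2022}
Nasri, B.~R. (2022). Tests of serial dependence for multivariate time series
with arbitrary distributions. \emph{J. Multivariate Anal.}, 192:105102.

\bibitem[Nasri and R\'emillard(2023)]{NR2023}
Nasri, B.~R. and R\'emillard, B.~N. (2023). Tests of independence and
randomness for arbitrary data using copula-based covariances.
arXiv:2301.13259.

\bibitem[Segers(2012)]{Segers2012}
Segers, J. (2012). Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions. \emph{Bernoulli}, 18:764--782.

\bibitem[Stute(1984)]{Stute1984}
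Stute, W. (1984). The oscillation behavior of empirical processes: the
multivariate case. \emph{Ann. Probab.}, 12:361--379.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press, Cambridge.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer, New York.

\bibitem[van~der Vaart and Wellner(2007)]{vdVW2007}
van~der Vaart, A.~W. and Wellner, J.~A. (2007). Empirical processes indexed by
estimated functions. In \emph{Asymptotics: Particles, Processes and Inverse
Problems}, IMS Lecture Notes Monogr. Ser., 55:234--252.

\end{thebibliography}

\end{document}
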